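\documentclass[11pt,leqno]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{An elementary proof that compositions and convex
combinations of firmly nonexpansive mappings inherit asymptotic
regularity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Asymptotic regularity is often what remains of convergence when an
iteration has no fixed point. Bauschke, Mart\'{\i}n-M\'arquez, Moffat and
Wang proved that this property passes from finitely many firmly
nonexpansive mappings on a Hilbert space to their composition and to their
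convex combinations. Their proof, like its successors, depends on
maximally monotone operators and the Brezis--Haraux theorem. We give a
short proof directly from the definitions. Completing a square shows that
each of the given mappings enlarges large balls about the origin by an
arbitrarily small amount. The orbits of the composition therefore grow
sublinearly, and this forces their steps to tend to zero.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09; Secondary 47H10, 90C25.

\noindent{\bfseries Keywords:}
Approximate fixed point, asymptotic regularity, composition, convex
combination, firmly nonexpansive mapping, Hilbert space.
}

\section{Introduction and Standing Assumptions}

The setting of this note is the following:
\begin{equation}
\boxed{\text{$\big(X,\scal{\cdot}{\cdot}\big)$ is a real Hilbert space, and
$B_r:=\{x\in X\mid \|x\|\le r\}$ for $r>0$.}}
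\end{equation}
We call $T\colon X\to X$ \emph{firmly nonexpansive} when, for all
$x,y\in X$,
\begin{equation}\label{e:firm}
\|Tx-Ty\|^2\le\scal{x-y}{Tx-Ty}.
\end{equation}
By expanding the square on the left below, one sees that \eqref{e:firm} is
the same as
\begin{equation}\label{e:firm2}
\|(x-y)-(Tx-Ty)\|^2\le\|x-y\|^2-\|Tx-Ty\|^2;
\end{equation}
in particular, such a mapping is nonexpansive. We call $T$
\emph{asymptotically regular} when $T^nx-T^{n+1}x\to0$ for every $x\in X$.
Taking $p=T^nx$, we see that $T$ then has \emph{approximate fixed points},
meaning that $\inf_{p\in X}\|p-Tp\|=0$.

Bauschke \cite{B2003} proved that every composition of projectors onto
nonempty closed convex sets is asymptotically regular. Bauschke,
Mart\'{\i}n-M\'arquez, Moffat and Wang \cite{BMMW} extended this to
compositions and convex combinations of asymptotically regular firmly
nonexpansive mappings. They produce approximate fixed points of the
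composition by combining, in a product space, Minty's correspondence, the
sum theorem for maximally monotone operators, and the Brezis--Haraux
theorem \cite{BH}. They then invoke the theory of strongly nonexpansive
mappings of Bruck and Reich \cite{BR}. Bauschke and Moursi refined this
argument in \cite{BM18}. In \cite{BM20} they gave the simplest earlier proof
known to us, which also covers averaged mappings. It replaces the product
space by reflected resolvents but keeps the other ingredients. Kohlenbach
\cite{K} and Sipo\c{s} \cite{S} extracted rates from these proofs. The
Brezis--Haraux argument is unwound in \cite{S}, where the sum theorem and
Minty's theorem are still needed.

\emph{Our purpose is to derive both main results of \cite{BMMW} from
inequality \eqref{e:firm} alone.}

Theorem~\ref{t:comp} below is \cite[Theorem~4.6]{BMMW}, and
Theorem~\ref{t:conv} is \cite[Theorem~5.5]{BMMW}. No outside result is used
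in the proofs. Instead of solving an auxiliary inclusion to find
approximate fixed points of the composition, we bound the growth of its
orbits (Proposition~\ref{p:ball}). To our knowledge, this route is new. The
passage from slow growth to small steps (Proposition~\ref{p:step}) is
classical, and we include its short proof.

For the rest of the note, $m\ge1$ is an integer, $I:=\{1,\ldots,m\}$, and
\begin{equation}
\boxed{\text{$T_1,\ldots,T_m\colon X\to X$ are firmly nonexpansive, and
$S:=T_m\cdots T_1$.}}
\end{equation}
The case $m=1$ will be used for convex combinations.

\section{Images of Large Balls}

The approximate fixed points of different mappings may lie far apart. The
next result trades them for a property that refers only to the origin.

\begin{proposition}\label{p:ball}
Let $T\colon X\to X$ be firmly nonexpansive.
\begin{enumerate}
\item For all $x$ and $p$ in $X$,
\begin{equation}\label{e:key}
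\|Tx\|\le\sqrt{\|x\|^2+\|p\|^2}+\|p-Tp\|.
\end{equation}
\item If $T$ has approximate fixed points, in particular if $T$ is
asymptotically regular, then
\begin{equation}\label{e:ball}
(\forall\varepsilon>0)(\exists R>0)(\forall r\ge R)\quad
T(B_r)\subseteq B_{r+\varepsilon}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Put $w:=Tx-Tp$. By \eqref{e:firm},
$\scal{p}{w}\le\scal{x}{w}-\|w\|^2$, and so
\begin{equation}\label{e:square}
\|p+w\|^2\le\|p\|^2+2\scal{x}{w}-\|w\|^2=\|p\|^2+\|x\|^2-\|x-w\|^2.
\end{equation}
Since $Tx=(p+w)-(p-Tp)$, the triangle inequality gives \eqref{e:key}.

(ii): Given $\varepsilon>0$, choose $p$ with $\|p-Tp\|\le\varepsilon/2$. If
$r>\|p\|^2/\varepsilon$ and $x\in B_r$, then (i) yields
$\|Tx\|\le\sqrt{r^2+r\varepsilon}+\varepsilon/2\le r+\varepsilon$.
\end{proof}

\begin{remark}
The computation \eqref{e:square} is a close relative of the one showing
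that cocoercive operators are rectangular; see \cite[Exemple~2]{BH} and
\cite[Proposition~2.1]{S}. In \cite{BM20}, that fact serves to verify a
hypothesis of the Brezis--Haraux theorem. Here we read the estimate as a
bound on $\|Tx\|$, which can be iterated.
\end{remark}

\section{Composition}

The limiting step length of an orbit of $S$ is at most its average speed
over the first $k$ steps. This fact, and the idea of proving it by showing
that consecutive steps become aligned, go back to Bruck and Reich \cite{BR}
and to Baillon, Bruck and Reich \cite{BBR}; see also Reich and Shafrir
\cite{RS}.

\begin{proposition}\label{p:step}
For every $x\in X$ and every integer $k\ge1$,
\begin{equation}
\lim_{n\to\infty}\|S^nx-S^{n+1}x\|\le\frac{\|x-S^kx\|}{k}.
\end{equation}
\end{proposition}

\begin{proof}
Extend the list of mappings periodically by $T_{n+m}:=T_n$, and put
\[
x_0:=x,\qquad x_{n+1}:=T_{n+1}x_n,\qquad d_n:=x_n-x_{n+m}.
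\]
Thus $d_{nm}=S^nx-S^{n+1}x$. Because
$d_{n+1}=T_{n+1}x_n-T_{n+1}x_{n+m}$, inequality \eqref{e:firm2} gives
\begin{equation}\label{e:align}
\|d_n-d_{n+1}\|^2\le\|d_n\|^2-\|d_{n+1}\|^2.
\end{equation}
Hence $\|d_n\|$ decreases to some $\delta\ge0$, and $d_n-d_{n+1}\to0$. As
$k$ and $m$ are fixed, it follows that
\[
S^nx-S^{n+k}x=\sum_{j=0}^{k-1}d_{nm+jm}=k\,d_{nm}+e_n,
\quad\text{where $e_n\to0$.}
\]
The left side has norm at most $\|x-S^kx\|$, since $S^n$ is nonexpansive.
Letting $n\to\infty$, we obtain $k\delta\le\|x-S^kx\|$.
\end{proof}

\begin{corollary}\label{c:ball}
If every $T_i$ satisfies \eqref{e:ball}, then $S$ is asymptotically regular.
\end{corollary}

\begin{proof}
Let $x\in X$ and $\varepsilon>0$. Choose $R>\|x\|$ such that
$T_i(B_r)\subseteq B_{r+\varepsilon}$ for all $i\in I$ and all $r\ge R$.
Applying these inclusions $km$ times, starting from $x\in B_R$, gives
$\|S^kx\|\le R+km\varepsilon$. By Proposition~\ref{p:step},
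\[
\lim_{n\to\infty}\|S^nx-S^{n+1}x\|\le\frac{2R}{k}+m\varepsilon
\]
for every $k\ge1$. Let $k\to\infty$, and then $\varepsilon\to0$.
\end{proof}

The composition theorem of \cite{BMMW} follows at once.

\begin{theorem}\label{t:comp}
If the firmly nonexpansive mappings $T_1,\ldots,T_m$ are asymptotically
regular, then so is $T_m\cdots T_1$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{p:ball}(ii) with Corollary~\ref{c:ball}.
\end{proof}

\begin{example}
For the theorem of \cite{B2003}, the argument is shorter still. Let $T_i$
be the projector onto a nonempty closed convex set $C_i$, and pick
$p_i\in C_i$. Then \eqref{e:key} reads $\|T_ix\|^2\le\|x\|^2+\|p_i\|^2$. So
$\|S^kx\|^2\le\|x\|^2+k\sum_{i\in I}\|p_i\|^2$, and
Proposition~\ref{p:step} shows that $S$ is asymptotically regular.
\end{example}

\begin{remark}
The same proof recovers two later extensions of Theorem~\ref{t:comp}.
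\begin{enumerate}
\item Drop the assumption of asymptotic regularity and write
$\mu(T):=\inf_{p\in X}\|p-Tp\|$. By \eqref{e:key}, for each
$\varepsilon>0$ we have $T_i(B_r)\subseteq B_{r+\mu(T_i)+\varepsilon}$ for
all large $r$. The proof of Corollary~\ref{c:ball} then gives
\[
\mu(S)\le\lim_{n\to\infty}\|S^nx-S^{n+1}x\|\le\sum_{i\in I}\mu(T_i),
\]
which contains \cite[Theorem~2.2]{BM18}.

\item Suppose that the $T_i$ are only \emph{averaged}, that is, they satisfy
\eqref{e:firm2} with a constant factor $c>0$ on the left. Then
\eqref{e:align} acquires the same harmless factor. With $w:=T_ix-T_ip$ and
$u:=x-p-w$, the estimate \eqref{e:square} is replaced by
\begin{align*}
\|p+w\|^2-\|x\|^2&=\|w\|^2-\|x-p\|^2-2\scal{p}{u}\\
&\le-c\|u\|^2-2\scal{p}{u}\le\|p\|^2/c.
\end{align*}
So \eqref{e:key} holds with $\|p\|^2/c$ in place of $\|p\|^2$, and both
Theorem~\ref{t:comp} and (i) remain true, as is known from \cite{BM20,S}.
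The exact range formulas of \cite{BM20} are not addressed here.
\end{enumerate}
\end{remark}

\section{Convex Combination}

Because balls are convex, the second main result of \cite{BMMW} needs no
further estimate.

\begin{theorem}\label{t:conv}
Let $(\lambda_i)_{i\in I}$ be nonnegative numbers with sum $1$. If the
firmly nonexpansive mappings $T_1,\ldots,T_m$ are asymptotically regular,
then so is $T:=\sum_{i\in I}\lambda_iT_i$.
\end{theorem}

\begin{proof}
The convexity of $\|\cdot\|^2$ and \eqref{e:firm} give, for all $x,y\in X$,
\[
\|Tx-Ty\|^2\le\sum_{i\in I}\lambda_i\|T_ix-T_iy\|^2\le\scal{x-y}{Tx-Ty},
\]
so $T$ is firmly nonexpansive. Every $T_i$ satisfies \eqref{e:ball} by
Proposition~\ref{p:ball}(ii). Since $B_{r+\varepsilon}$ is convex, $T$
satisfies \eqref{e:ball} too. Corollary~\ref{c:ball}, applied to the single
mapping $T$, finishes the proof.
\end{proof}

\end{document}
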